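# EXACT TRUST REGION BOUNDS FOR THE CONSTRAINT DECAY FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Safe policy optimization must predict the safety of a new policy from samples of the old one. Feasible policy optimization (FPO) does so with a trust region bound on the constraint decay function (CDF). That bound is shown to be tight only when the two policies coincide, and its error term need not shrink as the policy becomes safe. We derive bounds that are attained by distinct policies. Under a state-wise Rényi trust region, which covers Gaussian mean updates and bounded policy ratios, two moment inequalities completely describe how an update can reweight rare constraint violations. This gives the exact range of the new CDF in terms of the old CDF and a first-order surrogate. It also gives, in closed form, the smallest penalty that guarantees the CDF does not increase. Finally, we prove a bound for arbitrary pairs of policies that contains the FPO bound as a special case. Inside the trust region its error vanishes with the old CDF, and its leading constant is optimal.

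## 1 INTRODUCTION

Reinforcement learning (RL) in safety-critical systems aims at policies that almost never violate their constraints. A guarantee for a policy update is therefore most needed when violations are already rare. At that stage, even a small additive error can exceed the risk it is meant to control by orders of magnitude.

Feasible policy optimization (FPO; Anonymous) measures safety by the constraint decay function (CDF), the expected discount factor at the first violation. Theorem 2 of that paper bounds the change in the CDF by a surrogate plus a total variation penalty, and the safety guarantees of the algorithm rest on it. The bound is tight in the sense that both sides vanish when the policy does not change. This leaves open how large the new CDF can be after an actual update. The gap can be wide: in Section 5, the true error is about $10^{-6}$ while the bound exceeds $10^{-2}$.

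In this paper, we solve this extremal problem for rare violations in a Rényi trust region. We study the discounted law of the log-likelihood ratio at the first violation and determine which laws can occur (Theorem 1). We deduce the exact range of the new CDF (Theorem 2) and a necessary and sufficient condition for certifying that it does not increase (Corollary 1). We then return to FPO's own surrogate and strengthen its bound for every pair of policies (Theorem 3), with a matching lower bound (Theorem 4).

## 2 RELATED WORK

**Trust region bounds** The analysis of surrogate error goes back to Kakade & Langford (2002) and Schulman et al. (2015). Achiam et al. (2017) replace the maximum divergence by an average. FPO adapts their argument to the CDF, building on feasible policy iteration (Yang et al., 2023). Li et al. (2025) and Qi et al. (2026) give finite-horizon bounds for language models. The error terms in these bounds do not involve the rarity of the event being measured. A separate line uses a logarithmic surrogate and Jensen's inequality to bound a non-negative return from below (Dayan & Hinton, 1997; Ghosh et al., 2020). The lower inequality in Theorem 2 is that argument. Safety requires the upper inequality, which is the new part.

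**Rare events under a change of measure** Atar et al. (2015) and Dupuis et al. (2020) bound rare-event probabilities and their sensitivities through Rényi divergences. Theirs are the closest results to ours. They use the divergence between whole models and do not bound the error left after a first-order prediction. Cloete et al. (2025) show that a policy ratio of at most $\alpha$ multiplies a $T$-step violation probability by at most $\alpha^T$, which gives no control over an infinite horizon.

Our tools are classical. We use exponential martingales (Wald, 1947), composed step by step as in Rényi differential privacy (Mironov, 2017). We also use Doob's $h$-transform, the randomized two-barrier Skorokhod embedding (Hall, 1968), and duality for Chebyshev systems (Karlin & Studden, 1966).

## 3 PRELIMINARIES

### 3.1 PROBLEM STATEMENT

Consider a Markov decision process (MDP) with standard Borel state and action spaces, transition kernel $P$, and discount factor $\gamma\in(0,1)$. Let $c(x)\in\{0,1\}$ indicate a constraint violation and let $N=\inf\{t:c(x_t)=1\}$. The CDF of a policy $\pi$ is
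$$F^\pi(x)=\mathbb E_\pi[\gamma^N\mid x_0=x].$$
Expressions multiplied by $\gamma^N$ are zero when $N=\infty$. Define
$$Q_F^\pi(x,u)=c(x)+(1-c(x))\gamma\,\mathbb E_{x'\sim P(\cdot|x,u)}[F^\pi(x')],\qquad A_F^\pi=Q_F^\pi-F^\pi .$$

We fix an initial state $x$ and write $f=F^\pi(x)$. The prefix state distribution of FPO is the sub-probability measure
$$d_0^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(x_t\in\cdot,\ t\le N),$$
and $\mathbb E_{d_0^\pi}$ denotes integration against it. For a new policy $\tilde\pi$, let
$$L^\pi_{\tilde\pi}=\mathbb E_{y\sim d_0^\pi,u\sim\tilde\pi}[A_F^\pi(y,u)],\qquad \epsilon_F^{\tilde\pi}=\sup_y\big|\mathbb E_{u\sim\tilde\pi}[A_F^\pi(y,u)]\big|,$$
$$R(\tilde\pi)=F^{\tilde\pi}(x)-f-\frac{L^\pi_{\tilde\pi}}{1-\gamma}.$$
None of these depends on the actions at violating states, so we let all policies agree there. Theorem 2 of FPO states that
$$|R(\tilde\pi)|\le\frac{2\gamma\epsilon_F^{\tilde\pi}}{(1-\gamma)^2}\,\mathbb E_{y\sim d_0^\pi}\big[D_{TV}(\tilde\pi\|\pi)[y]\big].\tag{1}$$

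### 3.2 TRUST REGION AND VIOLATION LAW

Throughout, $p>1$ and $q=p-1$.

**Definition 1** (Admissible policy). *A policy $\tilde\pi$ is $p$-admissible for $\pi$ if, at every state $y$, the two action distributions are mutually absolutely continuous and their log ratio $z(y,u)=\log\frac{d\tilde\pi}{d\pi}(u|y)$ satisfies*
$$\rho(y):=\max\big\{\mathbb E_{u\sim\pi}[e^{pz}],\ \mathbb E_{u\sim\pi}[e^{-qz}]\big\}\le1/\gamma .$$

Equivalently, the Rényi divergences of order $p$ in both directions are at most $\log(1/\gamma)/q$. A larger $p$ means a smaller update. Define
$$\kappa(d)=\frac{\cosh((p-\frac12)d)}{\cosh(d/2)}\quad(d\ge0),\qquad \eta=\kappa^{-1}(1/\gamma).$$
The function $\kappa$ increases from $1$ to $\infty$. Two common trust regions are admissible.

- Gaussian policies with a common covariance have $\rho=\exp(pqD_{KL})$. They are admissible when $D_{KL}\le\log(1/\gamma)/(pq)$ at every state.
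- Any update with $|z|\le\eta$ is admissible. Indeed, $e^z$ has mean one, so by convexity both moments are largest when $z=\pm\eta$, where they equal $\kappa(\eta)$.

**Definition 2** (Violation law). *Let $z_t=z(x_t,u_t)$ and $Z_t=\sum_{s<t}z_s$. The violation law of an admissible pair is the measure $\nu(\cdot)=\mathbb E_\pi[\gamma^N\mathbb I[Z_N\in\cdot]]$ on $\mathbb R$.*

A change of measure on each event $\{N=t\}$ gives
$$f=\nu(\mathbb R),\qquad F^{\tilde\pi}(x)=\int e^z\,d\nu.\tag{2}$$
On $\{t<N\}$, the conditional mean of $\gamma^N$ given the history through $u_t$ is $\gamma^tQ_F^\pi(x_t,u_t)$. Summing over $t$ gives
$$\frac{L^\pi_{\tilde\pi}}{1-\gamma}=\mathbb E_\pi\Big[\gamma^N\sum_{t<N}(e^{z_t}-1)\Big],\qquad \ell:=\frac{\mathbb E_{y\sim d_0^\pi,u\sim\pi}[Q_F^\pi\, z]}{1-\gamma}=\int z\,d\nu.\tag{3}$$
Admissibility makes these sums absolutely convergent. The quantity $\ell$ is the logarithmic policy gradient surrogate. It is an expectation under the old policy, it agrees with $L^\pi_{\tilde\pi}/(1-\gamma)$ to first order in $z$, and $\ell\le L^\pi_{\tilde\pi}/(1-\gamma)$.

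## 4 METHODS

### 4.1 CHARACTERIZATION OF VIOLATION LAWS

By (2) and (3), the old CDF, the new CDF and $\ell$ are linear functionals of $\nu$. To find the best inequality among them, we first determine which measures $\nu$ can occur. Let
$$\mathcal V_p=\Big\{\nu\ge0:\ \int e^{pz}d\nu\le1,\ \int e^{-qz}d\nu\le1\Big\}.$$

**Theorem 1.** *The violation law of every $p$-admissible pair belongs to $\mathcal V_p$. Conversely, there is $f_0=f_0(\gamma,p)>0$ such that every $\nu\in\mathcal V_p$ with $\nu((-3\eta,3\eta))\le f_0$ is the violation law of a $p$-admissible pair in some MDP.*

*Proof Sketch.* Discounting offsets the growth of both exponential moments, which gives the inequalities. For the converse, we choose steps that offset it exactly. An $h$-transform then turns the construction into a Skorokhod embedding for a bounded martingale. Appendix A.1 has the details. $\square$

In particular, a measure of mass at most $f_0$ is a violation law if and only if it lies in $\mathcal V_p$.

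### 4.2 EXACT CDF BOUNDS

If $f=0$, then (2) gives $F^{\tilde\pi}(x)=0$, so admissible updates preserve the feasible region $\{F^\pi=0\}$. Now let $0<f<1$. Jensen's inequality confines $\ell$ to
$$I_f=\Big[-\frac fq\log\frac1f,\ \frac fp\log\frac1f\Big].$$
For $a,b>0$, define
$$w_+=\frac{e^{qb}-e^{-pb}}{e^{pa+qb}-e^{-qa-pb}},\qquad w_-=\frac{e^{pa}-e^{-qa}}{e^{pa+qb}-e^{-qa-pb}}.$$
These are the unique weights for which $w_+\delta_a+w_-\delta_{-b}$ satisfies both inequalities of $\mathcal V_p$ with equality.

**Theorem 2.** *Let $0<f<1$. For $\ell$ in the interior of $I_f$, the equations*
$$w_++w_-=f,\qquad aw_+-bw_-=\ell$$
*have a unique solution $a,b>0$. Set $B(f,\ell)=w_+e^a+w_-e^{-b}$, and set $B(f,\ell)=fe^{\ell/f}$ at the endpoints of $I_f$. Every $p$-admissible pair satisfies*
$$fe^{\ell/f}\le F^{\tilde\pi}(x)\le B(f,\ell).\tag{4}$$
*For every $f\le e^{-3p\eta}$ and every $\ell\in I_f$, the upper bound is attained by a $p$-admissible pair in some MDP. If $f\le f_0$, every value in the interval (4) is attained.*

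*Proof Sketch.* We maximize $\int e^zd\nu$ over $\mathcal V_p$ with the mass and first moment fixed. A combination of $1,z,e^{pz},e^{-qz}$ that lies above $e^z$ and touches it at $a$ and $-b$ certifies the optimum. Theorem 1 realizes it. Appendix A.2 has the details. $\square$

Thus, for $f\le e^{-3p\eta}$, no upper bound depending on $(\gamma,p,f,\ell)$ can improve on (4) at any point. For $\gamma=0.95$ and $\eta=0.02$, this covers all $f\le0.36$, including the feasibility threshold $0.1$ used by FPO.

The case of most interest for policy optimization has a closed form.

**Corollary 1.** *Let $0<f<1$ and $a_f=\kappa^{-1}(1/f)$. A $p$-admissible update satisfies $F^{\tilde\pi}(x)\le F^\pi(x)$ whenever*
$$\ell+f\,a_f\tanh(a_f/2)\le0.\tag{5}$$
*If $f\le e^{-3p\eta}$, then for every $\ell\in I_f$ that violates (5), some $p$-admissible update with these values of $f$ and $\ell$ strictly increases the CDF.*

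The proof is in Appendix A.2. Condition (5) remains sufficient with FPO's surrogate $L^\pi_{\tilde\pi}/(1-\gamma)$ in place of $\ell$. Since $\kappa(a)\ge e^{qa}/2$, the penalty is at most $f\log^2(2/f)/(2q^2)$.

### 4.3 BOUNDS FOR ARBITRARY POLICIES

We now bound $R(\tilde\pi)$ itself, use the average size of the update, and drop the restriction on $\tilde\pi$. Define
$$\psi(z)=e^z-1-z,\qquad \varphi(z)=\frac{qe^{pz}+pe^{-qz}}{p+q}-1,\qquad \Psi=\psi\circ\varphi^{-1},$$
where $\varphi^{-1}$ is the inverse of $\varphi$ on $[0,\infty)$. For $z\ge0$ we have $\frac{q}{p+q}e^{pz}\le1+\varphi(z)\le e^{pz}$. Hence, for $p\ge2$,
$$\frac{\log(1+v)}p\le\varphi^{-1}(v)\le\frac{\log(3+3v)}p.\tag{6}$$

**Theorem 3.** *Let $\pi$ and $\tilde\pi$ be any policies. Choose any $p>1$ and any $\hat\pi$ that is $p$-admissible for $\pi$, with moment function $\rho$. Define*
$$m=\frac{\gamma}{1-\gamma}\mathbb E_{d_0^\pi}[\rho-1],\quad \bar\Delta=\mathbb E_{d_0^\pi}[D_{TV}(\tilde\pi\|\hat\pi)],\quad \Omega=\int_0^{\bar\Delta}\big(e^{\varphi^{-1}(m/s)}-1\big)ds .$$
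*Then $m\le1-f$ and*
$$|R(\tilde\pi)|\le f\,\Psi\Big(\frac mf\Big)+\frac{2\gamma\epsilon_F^{\tilde\pi}}{(1-\gamma)^2}(\bar\Delta+\Omega)+\frac{\gamma\,\Omega}{1-\gamma},\tag{7}$$
*where the first term is zero if $f=0$.*

*Proof Sketch.* The error $R(\hat\pi)$ is the difference of two non-negative terms. A supermartingale inequality and the concavity of $\Psi$ bound each by $f\Psi(m/f)$. A resolvent identity handles the change from $\hat\pi$ to $\tilde\pi$. Appendix A.3 has the details. $\square$

The choice $\hat\pi=\pi$ gives $m=\Omega=0$ and recovers (1). The best choice of $\hat\pi$ is therefore never worse than the FPO bound. If $\tilde\pi$ is admissible, the choice $\hat\pi=\tilde\pi$ gives
$$|R(\tilde\pi)|\le f\,\Psi(m/f).\tag{8}$$
By (6), this is $O(f\log^2(3/f)/p^2)$ when $p\ge\max\{2,\log(3/f)\}$. For every fixed $p$, it tends to zero with $f$.

Intermediate choices handle updates that leave the trust region at some states: take $\hat\pi=\pi$ there and $\hat\pi=\tilde\pi$ elsewhere. For $p\ge2$, integrating (6) gives $\bar\Delta+\Omega\le\frac pq\bar\Delta(3+3m/\bar\Delta)^{1/p}$.

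The next result shows that the leading constant in (8) cannot be lowered.

**Theorem 4.** *Let $\gamma\ge1/2$, $p\ge2$, and $f,m>0$ with $f+m\le\gamma$. There are an MDP and two policies with $|z|\le\eta$, $F^\pi(x)=f$ and $\frac\gamma{1-\gamma}\mathbb E_{d_0^\pi}[\rho-1]\le m$, such that*
$$R(\tilde\pi)\ge\Big(1-\frac4p-\frac{12}{\log(1+m/f)}\Big)f\,\Psi\Big(\frac mf\Big).$$

*Proof Sketch.* The old policy is a random walk that drifts away from the constraint, and the new policy reverses the drift. Appendix A.4 has the details. $\square$

## 5 NUMERICAL EXAMPLE

We compare the bounds on the random walk of Appendix A.4, started $n$ steps from the violating state. We take $\gamma=0.95$, the cost discount used by FPO, and $\eta=0.02$, so that $p\approx16.66$. Put $\lambda=(p-\frac12)\eta$ and $\zeta=\cosh\eta-1+\tanh\lambda\sinh\eta$. Then
$$f=e^{-p\eta n},\qquad m=1-f,\qquad R=f\Big(e^{n\eta}-1-\frac{n\zeta}{\tanh\lambda}\Big),\qquad \epsilon_F^{\tilde\pi}=\zeta e^{-p\eta},$$
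and the average total variation is $(1-f)\tanh(\eta/2)$.

| $n$ | Old CDF $f$ | True error $R$ | Our bound (8) | FPO bound (1) |
|---|---|---|---|---|
| 7 | $9.7\times10^{-2}$ | $5.6\times10^{-4}$ | $1.7\times10^{-3}$ | $3.2\times10^{-2}$ |
| 20 | $1.3\times10^{-3}$ | $1.0\times10^{-4}$ | $1.5\times10^{-4}$ | $3.5\times10^{-2}$ |
| 40 | $1.6\times10^{-6}$ | $6.5\times10^{-7}$ | $7.8\times10^{-7}$ | $3.5\times10^{-2}$ |
| 80 | $2.7\times10^{-12}$ | $6.1\times10^{-12}$ | $6.7\times10^{-12}$ | $3.5\times10^{-2}$ |

Bound (8) follows the true error over eight orders of magnitude, while (1) stays nearly constant.

## 6 CONCLUSION

We characterized how an update in a Rényi trust region can reweight rare violations. This gave the exact range of the new CDF and the smallest penalty that certifies no loss of safety. We also strengthened the FPO bound for all pairs of policies. Exactness is meant in the worst case over MDPs and admissible policies, so more structure could allow smaller bounds. As in FPO's analysis, the CDF and the surrogates are taken as known. Estimating them to small relative error is a separate problem.

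## REFERENCES

Achiam, J., Held, D., Tamar, A., and Abbeel, P. Constrained policy optimization. *ICML*, 2017.

Anonymous. Feasible policy optimization for safe reinforcement learning. Manuscript.

Atar, R., Chowdhary, K., and Dupuis, P. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertainty Quantification*, 2015.

Cloete, J., Vertovec, N., and Abate, A. SPoRt – Safe Policy Ratio: Certified training and deployment of task policies in model-free RL. arXiv:2504.06386, 2025.

Dayan, P. and Hinton, G. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

Dupuis, P., Katsoulakis, M., Pantazis, Y., and Rey-Bellet, L. Sensitivity analysis for rare events based on Rényi divergence. *Ann. Appl. Probab.*, 2020. arXiv:1805.06917.

Ghosh, D., Machado, M., and Le Roux, N. An operator view of policy gradient methods. arXiv:2006.11266, 2020.

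Hall, W. J. On the Skorokhod embedding theorem. Technical report, Stanford University, 1968.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Karlin, S. and Studden, W. *Tchebycheff Systems*. Interscience, 1966.

Li, Y., Liu, J., Xu, J., et al. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075, 2025.

Mironov, I. Rényi differential privacy. *IEEE CSF*, 2017.

Qi, P., Zhou, X., Liu, Z., et al. Rethinking the trust region in LLM reinforcement learning. arXiv:2602.04879, 2026.

Schulman, J., et al. Trust region policy optimization. *ICML*, 2015.

Wald, A. *Sequential Analysis*. Wiley, 1947.

Yang, Y., et al. Feasible policy iteration for safe reinforcement learning. arXiv:2304.08845, 2023.

## A PROOFS

We write $\mathcal F_t$ for the history through $x_t$.

### A.1 PROOF OF THE CHARACTERIZATION

Call a probability measure $\sigma$ on $\mathbb R$ a *step law* if
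$$\int e^zd\sigma=1,\qquad\int e^{pz}d\sigma=\int e^{-qz}d\sigma=1/\gamma .$$
If $\pi$ draws the action $z$ from $\sigma$ and $\tilde\pi$ draws it from $e^z\sigma$, then the log ratio is $z$ and $\rho=1/\gamma$.

Let $\beta_d$ put mass $e^{\mp d/2}/(2\cosh(d/2))$ at $\pm d$. Its three moments above are $1,\kappa(d),\kappa(d)$. Hence, for $d\ge\eta$,
$$\sigma_d=(1-\theta)\delta_0+\theta\beta_d,\qquad\theta=\frac{1/\gamma-1}{\kappa(d)-1}\in(0,1],$$
is a step law.

**Lemma 1.** *There is $f_0>0$ with the following property. For every measure $\nu_0$ on $(-3\eta,3\eta)$ of mass at most $f_0$, there is a non-zero measure $\sigma'\ge0$ on $\{0,\pm\eta,\pm2\eta\}$ such that $\nu_0/\gamma+\sigma'$ is a step law.*

*Proof.* The step law $\sigma_*=(\sigma_\eta+\sigma_{2\eta})/2$ has mass at least some $c_*>0$ at each of the four nodes $\pm\eta,\pm2\eta$. The values of $e^{-qz},1,e^z,e^{pz}$ at these nodes form an invertible generalized Vandermonde matrix. So for each $z$ there is a signed measure $\chi_z$ on the nodes with the same four moments as $\delta_z$. Its weights are continuous in $z$, hence bounded in absolute value by some $C$ on $[-3\eta,3\eta]$.

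Take $f_0=\gamma c_*/(2C)$ and $\sigma'=\sigma_*-\gamma^{-1}\int\chi_z\,\nu_0(dz)$. Each node keeps mass at least $c_*/2$, and $\nu_0/\gamma+\sigma'$ has the same four moments as $\sigma_*$. $\square$

*Proof of Theorem 1.* For an admissible pair, $\gamma^te^{pZ_t}$ and $\gamma^te^{-qZ_t}$ are non-negative supermartingales starting at one. Optional stopping and Fatou's lemma give $\nu\in\mathcal V_p$. We prove the converse in four steps.

**Step 1: change of measure.** Put $\omega(z)=e^{pz}+e^{-qz}$ and $S(z)=e^{pz}/\omega(z)$. The map $S$ extends to an increasing homeomorphism from $[-\infty,\infty]$ to $[0,1]$.

Our MDP will record $Z_t$ in its state, and $\pi$ will use a step law $\sigma$ at every non-violating state. Define $\mathbb P^\sharp$ by keeping the environment fixed and replacing $\sigma(dz)$ with
$$\gamma\,\frac{\omega(Z_t+z)}{\omega(Z_t)}\,\sigma(dz).$$
The moment conditions show that this is a probability measure and that $S(Z_{t\wedge N})$ is a $\mathbb P^\sharp$-martingale starting at $1/2$. On $\{N=t\}$, the density of $\mathbb P^\sharp$ with respect to $\mathbb P_\pi$ is $\gamma^t\omega(Z_t)/2$.

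It therefore suffices to make $Z_{t\wedge N}$ converge under $\mathbb P^\sharp$ to a limit that is finite exactly when $N<\infty$ and has law
$$\mu=\tfrac12\Big[\omega\nu+\Big(1-\int e^{pz}d\nu\Big)\delta_{+\infty}+\Big(1-\int e^{-qz}d\nu\Big)\delta_{-\infty}\Big].$$
Since $\nu\in\mathcal V_p$, this is a probability measure, and $\int S\,d\mu=1/2$.

**Step 2: the first action.** Let $\nu_0$ be the restriction of $\nu$ to $(-3\eta,3\eta)$. At the initial state, use the step law $\sigma=\nu_0/\gamma+\sigma'$ of Lemma 1. After action $z$, the environment enters a violating state with probability $\frac{d(\nu_0/\gamma)}{d\sigma}(z)$.

Under $\mathbb P^\sharp$, the stopped paths contribute $\omega\nu_0/2$, which is the restriction of $\mu$ to $(-3\eta,3\eta)$. The continuing paths contribute $\mu'=\gamma\omega\sigma'/2$, supported in $[-2\eta,2\eta]$.

Let $\mu_+$ and $\mu_-$ be the restrictions of $\mu$ to $[3\eta,\infty]$ and $[-\infty,-3\eta]$. By the martingale property, $\mu'$ and $\mu_++\mu_-$ have the same positive mass and the same integral of $S$. In particular, both $\mu_\pm$ are non-zero. Let $\bar\mu_\pm$ be their normalizations and $S_\pm=\int S\,d\bar\mu_\pm$.

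**Step 3: the walk.** On continuing paths, the environment also draws two barriers $(a_+,a_-)$ during the first transition and stores them in the state. Their law is
$$\frac{S(a_+)-S(a_-)}{S_+-S_-}\,\bar\mu_+(da_+)\,\bar\mu_-(da_-).$$
From then on, a state is violating when $Z_t$ equals a barrier. At other states, let $d$ be the distance to the nearest barrier. Use $\sigma_d$ if $d<2\eta$, and $\sigma_\eta$ otherwise.

Initially $d\ge\eta$, and the barriers are at least $6\eta$ apart. By induction, each step lands either on a barrier or between the barriers at distance at least $\eta$ from both. The rule is thus well defined and never overshoots.

Under $\mathbb P^\sharp$, the bounded martingale $S(Z_{t\wedge N})$ converges. Before time $N$, each step is zero with probability at most $\gamma$, and otherwise has size at least $\eta$. So on $\{N=\infty\}$ the limit of $Z_t$ is infinite, and the barrier on that side must be infinite too. In all cases the limit is $a_+$ or $a_-$.

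**Step 4: the terminal law.** Given $Z_1$ and the barriers, optional stopping shows that the limit is $a_+$ with probability $\frac{S(Z_1)-S(a_-)}{S(a_+)-S(a_-)}$. Averaging over the barriers, the limit has law
$$\frac{(S(Z_1)-S_-)\bar\mu_++(S_+-S(Z_1))\bar\mu_-}{S_+-S_-}.$$
Integrating against $\mu'$ gives a combination of $\bar\mu_+$ and $\bar\mu_-$ with the same mass and $S$-integral as $\mu'$. Since $S_+\ne S_-$, the only such combination is $\mu_++\mu_-$. Together with Step 2, the terminal law is $\mu$. $\square$

### A.2 PROOF OF THE EXACT BOUNDS

*Proof of Theorem 2.* Let $\nu\in\mathcal V_p$ have mass $f$ and first moment $\ell$, and put $\bar z=\ell/f$. Jensen's inequality gives
$$\int e^zd\nu\ge fe^{\bar z},\qquad fe^{p\bar z}\le1,\qquad fe^{-q\bar z}\le1.$$
This proves the lower bound and $\ell\in I_f$. At an endpoint of $I_f$, strict convexity forces $\nu=f\delta_{\bar z}$. Assume from now on that $\ell$ is interior.

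**Existence.** Put $T_p=e^{-p\bar z}/f>1$ and $T_q=e^{q\bar z}/f>1$. For $\theta\in(0,1)$ and $d>0$, place mass $f\theta$ at $\bar z+(1-\theta)d$ and mass $f(1-\theta)$ at $\bar z-\theta d$. This measure has mass $f$ and first moment $\ell$. Its two exponential moments equal one when
$$\theta e^{p(1-\theta)d}+(1-\theta)e^{-p\theta d}=T_p,\qquad \theta e^{-q(1-\theta)d}+(1-\theta)e^{q\theta d}=T_q .$$
Each left side increases strictly in $d$ from $1$ to $\infty$. The equations therefore have continuous solutions $d_p(\theta)$ and $d_q(\theta)$, and
$$\frac{\log T_p}{p(1-\theta)}\le d_p\le\frac{\log(T_p/\theta)}{p(1-\theta)},\qquad \frac{\log T_q}{q\theta}\le d_q\le\frac{\log(T_q/(1-\theta))}{q\theta}.$$
Thus $d_p<d_q$ near $\theta=0$ and $d_p>d_q$ near $\theta=1$, so they agree somewhere.

The resulting two-atom measure $\nu^*$ integrates $e^{pz}-e^{-qz}$ to zero. This function has the sign of $z$, so the atoms are some $a>0$ and $-b<0$. Their weights are then $w_\pm$.

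**Optimality.** Choose a non-zero function
$$g(z)=k_-e^{-qz}+k_0+k_1z+k_2e^z+k_+e^{pz}$$
with $g=g'=0$ at both $a$ and $-b$. It exists because these are four linear conditions on five coefficients. By Rolle's theorem,
$$e^{-z}g''(z)=q^2k_-e^{-pz}+k_2+p^2k_+e^{qz}$$
has two distinct zeros. It is not identically zero, since a non-zero affine function cannot have two zeros.

If $k_-k_+\le0$, this function would be strictly monotone or a non-zero constant, which is impossible. We may therefore take $k_\pm>0$. This forces $k_2<0$, and we rescale so that $k_2=-1$.

Now $e^{-z}g''$ has a positive second derivative. So $g''$ has at most two zeros and $g$ has at most four, counted with multiplicity. The zeros of $g$ are thus exactly the two double zeros. Since $g(z)\to\infty$ as $z\to\infty$, we get $g\ge0$. Consequently,
$$\int e^zd\nu\le k_-+k_0f+k_1\ell+k_+-\int g\,d\nu=\int e^zd\nu^*-\int g\,d\nu\le\int e^zd\nu^*.$$
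Equality forces $\nu$ to be supported on $\{a,-b\}$. Any other solution of the two equations would also be a maximizer by the same argument, so the solution is unique. We have shown that
$$B(f,\ell)=\max\Big\{\int e^zd\nu:\ \nu\in\mathcal V_p,\ \nu(\mathbb R)=f,\ \int z\,d\nu=\ell\Big\}.\tag{9}$$
With Theorem 1 and (2), this proves (4).

**Attainment.** The moment equalities give $fe^{pa}\ge1$ and $fe^{qb}\ge1$. If $f\le e^{-3p\eta}$, it follows that $a,b\ge3\eta$. Likewise $|\bar z|\ge3\eta$ at the endpoints of $I_f$. The maximizer then has no mass in $(-3\eta,3\eta)$, and Theorem 1 realizes it. If $f\le f_0$, Theorem 1 realizes every mixture of the maximizer and $f\delta_{\bar z}$, and these mixtures cover (4). $\square$

*Proof of Corollary 1.* For $a=b=a_f$, the weights are $w_\pm=e^{\mp a/2}/(2\cosh((p-\frac12)a))$. The mass is $1/\kappa(a)=f$, the first moment is $\ell_*=-fa\tanh(a/2)$, and $w_+e^a+w_-e^{-a}=f$. Hence $B(f,\ell_*)=f$.

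By (9), $B(f,\cdot)$ is concave. At the right endpoint of $I_f$ it equals $f^{1-1/p}>f$. Concavity now gives $B<f$ to the left of $\ell_*$ and $B>f$ to its right. Both claims follow from Theorem 2. $\square$

### A.3 PROOF OF THE BOUND FOR ARBITRARY POLICIES

**Lemma 2.** *The function $\Psi$ is increasing and concave. For all $z\in\mathbb R$,*
$$\psi(z)\le\Psi(\varphi(z)),\qquad |e^z-1|\le e^{\varphi^{-1}(\varphi(z))}-1.\tag{10}$$
*For all $v_1,\dots,v_n\ge0$,*
$$\sum_i\Psi(v_i)\le\Psi\Big(\prod_i(1+v_i)-1\Big).\tag{11}$$

*Proof.* Put $k=pq$, $U=1+\varphi$ and $y(z)=\psi'(z)=e^z-1$. Then $U''=U'+kU$, $U(0)=1$ and $U'(0)=0$. Define the increasing function $\Phi$ by $U(z)=\Phi(\psi(z))$ for $z\ge0$. Then $\Psi$ is the inverse of $\Phi-1$.

**Concavity.** For $z>0$, we have $\Phi'(\psi)=U'/y$ and $\Phi''(\psi)=H/y^3$, where $H=kUy-U'$. Since $H(0)=0$ and $H'=H+kU'y\ge H$, we get $H\ge0$. So $\Phi$ is convex and $\Psi$ is concave. Also $\Phi'(0+)=k$.

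**Proof of (10).** Both statements are equalities for $z\ge0$. For $z<0$, let $z^*>0$ satisfy $\psi(z^*)=\psi(z)$. We have $\psi=y-\log(1+y)$, and $-t-\log(1-t)\ge t-\log(1+t)$ on $[0,1)$. Hence $|y(z)|\le y(z^*)$.

The function $V(z)=\Phi(\psi(z))$ therefore satisfies, for $z<0$,
$$V''-V'=y(z)^2\Phi''+\Phi'\le y(z^*)^2\Phi''+\Phi'=(U''-U')(z^*)=kV .$$
So $D=U-V$ satisfies $D(0)=D'(0-)=0$ and $D''-D'-kD=g$ with $0\le g\le kV$. Variation of constants gives
$$D(z)=\int_z^0\frac{e^{q(t-z)}-e^{-p(t-z)}}{p+q}\,g(t)\,dt\ge0 .$$
Thus $\varphi(z^*)\le\varphi(z)$, that is, $z^*\le\varphi^{-1}(\varphi(z))$. Both statements follow.

**Proof of (11).** On $z\ge0$, put $w=U'/U\ge0$. Then $w'=k+w-w^2$, and $w'\ge0$ because $U$ is log-convex. We have $(w/y)'=E/y^2$, where $E=(k-w^2)y-w$. Since $E(0)=0$ and $E'=E-2ww'y\le E$, we get $E\le0$.

As $(\log\Phi)'(\psi)=w/y$, the function $\log\Phi$ is concave. Its inverse $s\mapsto\Psi(e^s-1)$ is convex and vanishes at zero, so it is superadditive. This is (11). $\square$

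In the rest of this subsection, $z_t$ and $Z_t$ refer to the pair $(\pi,\hat\pi)$, and expectations are under $\pi$. Since $\gamma(\rho-1)\le1-\gamma$,
$$m=\mathbb E\sum_{t<N}\gamma^{t+1}(\rho(x_t)-1)\le(1-\gamma)\,\mathbb E\sum_{t<N}\gamma^t=1-f.$$

**Lemma 3.** *Let $W_t$ be either $1+\varphi(Z_t)$ or $\prod_{s<t}(1+\varphi(z_s))$. Every stopping time $T\le N$ satisfies $\mathbb E[\gamma^T(W_T-1);\,T<\infty]\le m$.*

*Proof.* In both cases $W_0=1$, $W_t\ge1$ and $\mathbb E[W_{t+1}|\mathcal F_t]\le\rho(x_t)W_t$. For $X_t=\gamma^t(W_t-1)\ge0$, this gives
$$\mathbb E[X_{t+1}|\mathcal F_t]\le\gamma\rho(x_t)X_t+\gamma^{t+1}(\rho(x_t)-1)\le X_t+\gamma^{t+1}(\rho(x_t)-1).$$
Hence $\mathbb E X_{T\wedge n}\le m$ for every $n$. Fatou's lemma completes the proof. $\square$

**Lemma 4.** $|R(\hat\pi)|\le f\Psi(m/f)$.

*Proof.* By (2) and (3),
$$R(\hat\pi)=\mathbb E[\gamma^N\psi(Z_N)]-\mathbb E\Big[\gamma^N\sum_{t<N}\psi(z_t)\Big].\tag{12}$$
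Both terms are non-negative, and both vanish if $f=0$. By (10) and (11), each is at most $\mathbb E[\gamma^N\Psi(W_N-1)]$ for the corresponding process $W$ of Lemma 3. Jensen's inequality for the probability measure $\gamma^N d\mathbb P_\pi/f$ and Lemma 3 bound this by $f\Psi(m/f)$. So both terms lie in $[0,f\Psi(m/f)]$, which proves the claim. $\square$

**Lemma 5.** *Let $\Delta(y)=D_{TV}(\tilde\pi\|\hat\pi)[y]$. Then*
$$(1-\gamma)\,\mathbb E\sum_{t\le N}\gamma^t|e^{Z_t}-1|\,\Delta(x_t)\le\Omega .$$

*Proof.* For $v>0$, let $T$ be the first time that $\varphi(Z_t)\ge v$. Lemma 3 at $T\wedge N$ gives
$$(1-\gamma)\,\mathbb E\sum_{t\le N}\gamma^t\,\mathbb I[\varphi(Z_t)\ge v]\le\mathbb E[\gamma^T;\,T\le N]\le m/v .$$
By (10), $|e^{Z_t}-1|>r$ implies $\varphi(Z_t)\ge\varphi(\log(1+r))$. Since $0\le\Delta\le1$ and $\mathbb E_{d_0^\pi}[\Delta]=\bar\Delta$, the layer-cake formula bounds the left side of the lemma by
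$$\int_0^\infty\min\Big\{\bar\Delta,\ \frac{m}{\varphi(\log(1+r))}\Big\}\,dr .$$
This is the area of $\{(s,r):0<s\le\bar\Delta,\ 0<r\le e^{\varphi^{-1}(m/s)}-1\}$, which is $\Omega$. $\square$

*Proof of Theorem 3.* On bounded functions, define
$$Kg(y)=\gamma(1-c(y))\,\mathbb E_{u\sim\pi,\,y'\sim P}[g(y')],\qquad G=(I-K)^{-1}.$$
Define $\hat K,\hat G$ and $\tilde K,\tilde G$ in the same way for $\hat\pi$ and $\tilde\pi$. Then
$$Gg(x)=\mathbb E\sum_{t\le N}\gamma^tg(x_t),\qquad \hat Gg(x)=\mathbb E\sum_{t\le N}\gamma^te^{Z_t}g(x_t).$$

Let $\tilde A=(\tilde K-K)F^\pi$ and $\hat A=(\hat K-K)F^\pi$ be the expected advantages. The Bellman equations $F^\pi=c+KF^\pi$ and $F^{\tilde\pi}=c+\tilde KF^{\tilde\pi}$ give $F^{\tilde\pi}-F^\pi=\tilde G\tilde A$. So $R(\tilde\pi)=(\tilde G-G)\tilde A(x)$, and likewise for $\hat\pi$. The resolvent identity $\tilde G-\hat G=\hat G(\tilde K-\hat K)\tilde G$, used as in Achiam et al. (2017), yields
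$$R(\tilde\pi)=R(\hat\pi)+\hat G(\tilde K-\hat K)\tilde G\tilde A(x)+(\hat G-G)(\tilde A-\hat A)(x).$$

Lemma 4 bounds the first term.

For the second, we have $\|\tilde G\tilde A\|_\infty\le\epsilon_F^{\tilde\pi}/(1-\gamma)$ and $|(\tilde K-\hat K)g|\le2\gamma\Delta\|g\|_\infty$. Lemma 5 gives $\hat G\Delta(x)\le(\bar\Delta+\Omega)/(1-\gamma)$. Together these give the second term of (7).

For the third, $0\le F^\pi\le1$ implies $|\tilde A-\hat A|\le\gamma\Delta$. Lemma 5 then bounds it by $\gamma\Omega/(1-\gamma)$. $\square$

### A.4 PROOF OF THE LOWER BOUND

*Proof of Theorem 4.* Put $\Lambda=\log(1+m/f)$. If $\Lambda\le12$, the claimed lower bound is negative. It then suffices to take $\tilde\pi=\pi$ in an MDP that violates at time one with probability $f/\gamma$ and is otherwise safe. Assume $\Lambda>12$.

Let $\lambda=(p-\frac12)\eta$. Since $\eta/2\le\lambda/3$, we have $\cosh\lambda=\cosh(\eta/2)/\gamma\le2\cosh(\lambda/3)$, which forces $\lambda\le3/2$. Hence
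$$p\eta\le4\lambda/3\le2,\qquad\eta\le1,\qquad\lambda/\tanh\lambda\le2 .$$

**The walk.** Let $n=\lfloor\Lambda/(p\eta)\rfloor\ge1$. The states are the integers at most $n$, and only $n$ is violating. The old policy moves by $\pm1$ with probabilities $e^{\mp\eta/2}/(2\cosh(\eta/2))$. The new policy swaps these probabilities, so $z=\pm\eta$ and $\rho=1/\gamma$.

Multiplying the old probabilities by $\gamma e^{\pm p\eta}$ gives $e^{\pm\lambda}/(2\cosh\lambda)$. These define a walk $\mathbb Q$ with drift $\tanh\lambda>0$. Started at $0$, it reaches $n$ almost surely, with $\mathbb E_{\mathbb Q}N=n/\tanh\lambda$. Comparing path probabilities gives
$$\mathbb E_\pi[\gamma^NY]=e^{-p\eta n}\,\mathbb E_{\mathbb Q}[Y]$$
for every non-negative function $Y$ of the stopped path.

**The initial state.** Add a state $x$ at which the policies agree. It leads to $0$ with probability $fe^{p\eta n}/\gamma\le(f+m)/\gamma\le1$. Otherwise it leads to a safe absorbing state, where the policies also agree. Then $F^\pi(x)=f$ and
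$$\frac\gamma{1-\gamma}\mathbb E_{d_0^\pi}[\rho-1]=fe^{p\eta n}(1-e^{-p\eta n})\le m .$$

**The error.** Put $a=n\eta$. Since $\psi(\pm\eta)\le3\eta^2/4$, identity (12) gives
$$\frac{R(\tilde\pi)}f\ge\psi(a)-\frac{3n\eta^2}{4\tanh\lambda}\ge\psi(a)-\frac{2a}p .$$
Let $a_*=\varphi^{-1}(m/f)$. By (6) and $p\eta\le2$, we have $a\le\Lambda/p\le a_*\le a+4/p$. Convexity of $\psi$ and the identity $\psi'(a_*)=\psi(a_*)+a_*$ give
$$\frac{R(\tilde\pi)}f\ge\Big(1-\frac4p\Big)\psi(a_*)-\frac{6a_*}p .$$
Finally, $\psi(a_*)\ge a_*^2/2\ge a_*\Lambda/(2p)$, so $6a_*/p\le12\psi(a_*)/\Lambda$. Since $\psi(a_*)=\Psi(m/f)$, the theorem follows. $\square$
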